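# Scheduled finite differences in nonsmooth convex optimization: standard persistency of excitation suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration that moves along a probing vector in proportion to one finite difference taken along that vector. It is known to approximately minimize regular Lipschitz functions under a generalized persistency of excitation condition, and it was left open whether the standard condition could be enough. For convex functions we show that it is, provided the gains and increments are suitably scheduled.

Given any persistently exciting probing sequence, such as the cyclic sequence of coordinate vectors, we construct one deterministic sequence of gains and one-sided increments. With it and exact function values, the iteration minimizes every Lipschitz convex function with bounded sublevel sets, from every initial point. The construction gives no useful rate.

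With central differences and $\pm1$ probing, such sequences exist in the plane and in no higher dimension, which confirms a form of a conjecture of Teel. In dimension four or more, with coordinate or $\pm1$ probing, no choice of bounded gains and vanishing increments extends the result to regular functions.

## 1 Introduction

### 1.1 Background

This paper concerns the minimization of a nonsmooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k-\tau_k v_k\,\frac{f(x_k+\lambda_kv_k)-f(x_k+\lambda_k'v_k)}{\lambda_k-\lambda_k'}. \tag{1}$$

The probing vectors $v_k$, gains $\tau_k>0$ and increments $\lambda_k\ne\lambda_k'$ are chosen without looking at $f$. The iteration stores only $x_k$, makes no comparisons, and moves only in response to a measured difference. It includes a coordinatewise form of the Kiefer–Wolfowitz method [8] and the simultaneous perturbation method SPSA [15].

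For smooth functions, the natural requirement on $v_k$ is the persistency of excitation (PE) condition of adaptive control. For nonsmooth functions two things go wrong, even under convexity. A point can minimize $f$ along every probing line without being a minimizer [18]. Also, differences taken along different directions need not describe a common subgradient [10].

Unless the nonsmooth part of $f$ is separable [17], the usual remedies are of three kinds. One is to use directions that are dense in the sphere [1]. Another is to smooth $f$ by a random or quasiperiodic perturbation [12, 14, 19]. The third is to add memory and logic [2, 13], in which case the deterministic oracle complexity is now nearly understood [6].

For (1) itself, Teel [16] proved convergence to a neighborhood of the minimizer for regular Lipschitz functions under *generalized* persistency of excitation (GPE). At each nonstationary point, GPE requires the probing signal to excite every time-varying selection from the generalized gradient. For $n\ge2$, no finite set of directions has this property for all convex functions.

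In [16, Section 6], GPE is shown to be necessary for the differential inclusion used in the analysis. Teel asks whether the algorithm itself might succeed when only *some* selection is excited, as happens under standard PE. He notes that no mechanism for producing the right selection is apparent. He also conjectures that SPSA with $\pm1$ probing works in the plane but may have problems in higher dimensions.

### 1.2 Contribution

We construct such a mechanism for convex functions. Our main result, Theorem 2, applies to any PE sequence $v_k$. It gives deterministic sequences $\tau_k\to0$ and $\lambda_k\to0$, with $\lambda_k'=0$, such that $f(x_k)\to\min f$ for every Lipschitz convex $f$ with bounded sublevel sets and every $x_0$. In particular, cyclic coordinate descent by finite differences can be made to converge on all these functions, with no separability assumption, merely by fixing its gains and increments in advance. To our knowledge this is the first such result for a finite set of directions.

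The proof has three ingredients.

- One-sided differences push the iterate off the kinks of $f$.
- Random coordinate steps in $n-1$ variables make the mean difference in the last variable approximate a slope of the partially minimized function.
- The randomness can be removed. Every outcome of the random choices is executed in turn, each at a much larger scale than the one before, so all of them effectively start from the same point. Over most ranges of scales, convexity forces them to see almost the same rescaled function.

The first ingredient draws on lexicographic differentiation [11], discrete gradients [2], and the use of random displacements to reach points of near differentiability [9]. Here the displacements must be generated by (1) itself. The counting of scales is an elementary instance of quantitative differentiation [3].

We also identify limits of the result. With central differences and $\pm1$ probing, universal gains and increments exist for $n=2$ and do not exist for $n\ge3$ (Theorem 3). For $n\ge4$, with coordinate or $\pm1$ probing, bounded gains and vanishing increments, convexity cannot be weakened to regularity together with the absence of spurious stationary points (Theorem 4).

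Function values are exact throughout. Our gains differ enormously from one direction to another, and our schedules are extremely long. The results establish what (1) can do, and we make no claim of efficiency.

Section 2 fixes terminology, and Section 3 proves two elementary lemmas. Section 4 builds the selection mechanism, and Section 5 turns it into a minimization algorithm. Section 6 examines the assumptions.

## 2 Definitions

We write $e_1,\dots,e_n$ for the coordinate vectors, $\mathcal B$ for the closed unit ball, and $\mathcal L_n$ for the set of convex $1$-Lipschitz functions on $\mathbb R^n$. The generalized gradient $\partial f$ is that of [4]. A point is **stationary** if $0\in\partial f(x)$. A locally Lipschitz function is **regular** if, at every $x$, its one-sided directional derivative exists and is the support function of $\partial f(x)$.

For convex $f$ and $\eta\ge0$, the **$\eta$-subdifferential** is

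$$\partial_\eta f(x):=\{p:\ f(y)\ge f(x)+\langle p,y-x\rangle-\eta\quad\forall y\}.$$

For $f\in\mathcal L_n$ it is a nonempty compact convex subset of $\mathcal B$, and

$$\partial_\eta f(x')\subseteq\partial_{\eta+2|x-x'|}f(x). \tag{2}$$

The **rescaling** of $f$ at $x$ by $r>0$ is

$$f_{x,r}(y):=\frac{f(x+ry)-f(x)}r .$$

If $f\in\mathcal L_n$, then $f_{x,r}\in\mathcal L_n$ and $\partial_\eta f_{x,r}(0)=\partial_{\eta r}f(x)$.

A bounded sequence $v_k$ is **persistently exciting (PE)** if there are $T$ and $\kappa>0$ such that $\sum_{j=k}^{k+T}v_jv_j^T\ge\kappa I$ for all $k$. Its accumulation points then span $\mathbb R^n$, since otherwise $\langle u,v_k\rangle\to0$ for some unit vector $u$.

A **step** is a triple $(v,\tau,\lambda)$ with $\lambda\neq0$. It acts by (1) with $\lambda'=0$, and its **reading** is $[f(x+\lambda v)-f(x)]/\lambda$. A **schedule** is a finite list of steps. It is a **coordinate schedule** if every $v$ is one of the $e_i$. Its **total gain** is the sum of its gains, and its **size** is the largest of the numbers $\tau$ and $|\lambda|$. Gains are positive unless stated otherwise.

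On a $1$-Lipschitz function, the readings of a coordinate schedule lie in $[-1,1]$. The distance traveled is therefore at most the total gain.

We will use three invariances.

1. Let $rS$ be the schedule $S$ with all gains and increments multiplied by $r$. Running $rS$ on $f$ from $x+ry$ is the same as running $S$ on $f_{x,r}$ from $y$, with identical readings.
2. Dividing all gains by $L$ is the same as dividing $f$ by $L$.
3. For invertible $B$, the substitution $x=Bz$ turns (1) into the same iteration for $f\circ B$ with probing vectors $B^{-1}v_k$.

## 3 Results on perturbation and scale

**Lemma 1** *Let $S$ be a coordinate schedule, with zero gains allowed, and let $\gamma>0$. There are $\delta,\rho>0$ with the following property. Let $f$ and $h$ be $1$-Lipschitz, with $|f-h|\le\delta$ on $x+\rho\mathcal B$. Run $S$ on $h$ from $x$. Run $S$ on $f$ from a point within $\delta$ of $x$, changing each probing vector by at most $\delta$ and adding a disturbance of norm at most $\delta$ after each step. Then corresponding iterates and readings differ by at most $\gamma$.*

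**Proof.** Let $\rho$ be the total gain plus the size of $S$. The first run evaluates $h$ only in $x+\rho\mathcal B$. If the current points differ by $d$, the next readings differ by at most $d':=\delta+2(d+\delta)/|\lambda|$. The next points then differ by at most $d+\tau(1+\delta)d'+\tau\delta+\delta$. By induction all differences are $O(\delta)$, with constants depending only on $S$. ■

**Lemma 2** *For $\delta,\rho>0$ there is a number $b=b(n,\delta,\rho)$ with the following property. Let $f\in\mathcal L_n$ and $x\in\mathbb R^n$. In any family of disjoint intervals $[r,r']\subset(0,\infty)$, all but at most $b$ satisfy*

$$|f_{x,s}-f_{x,r'}|\le\delta\ \text{ on }\rho\mathcal B\qquad\forall s\in[r,r']. \tag{3}$$

**Proof.** By convexity, $s\mapsto f_{x,s}(y)$ is nondecreasing, and its values lie in $[-|y|,|y|]$. Let $Y\subset\rho\mathcal B$ be a finite $\delta/4$-net. If (3) fails, the $2$-Lipschitz function $f_{x,r'}-f_{x,r}$ exceeds $\delta/2$ at some point of $Y$. For a given point this happens on at most $4\rho/\delta$ disjoint intervals. Take $b=4\rho|Y|/\delta$. ■

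## 4 A mechanism for selecting subgradients

Let $H:=\operatorname{span}\{e_1,\dots,e_{n-1}\}$. If $x$ minimizes a convex function $f$ on $x+H$, then some subgradient at $x$ has the form $Ge_n$. The number $G$ tells the last coordinate which way to move. A difference along $e_n$ taken at $x$ may instead report another subgradient, whose last component has the opposite sign. We will build a schedule that moves the last coordinate according to an approximation of such a $G$. In Lemmas 3 and 4 we assume $n\ge2$.

### 4.1 Leaving the kinks

**Lemma 3** *For each $\eta\in(0,1]$ there are $\lambda\in(0,\eta]$ and a finite family $\mathcal T$ of schedules with the following properties. Each member uses only $e_1,\dots,e_{n-1}$ and has size and total gain at most $\eta$. For $f\in\mathcal L_n$ and $x\in\mathbb R^n$, let $z$ be the final point of a uniformly chosen member run from $x$, and put*

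$$\Delta_i(z):=\frac{f(z+\lambda e_i)-f(z)}{\lambda},\qquad g(x):=\mathbb E\,(\Delta_1(z),\dots,\Delta_n(z)).$$

*Then $\operatorname{dist}(g(x),\partial_\eta f(x))\le\eta$.*

**Proof.** Fix an integer $q\ge6n/\eta$, and put $c:=1/(8q^3)$ and $r:=c/(4q)$.

We first work on a line. For $\varphi\in\mathcal L_1$ let

$$w(t,s):=\frac{\varphi(t+s)-2\varphi(t)+\varphi(t-s)}s$$

be the forward slope minus the backward slope. It is nonnegative and nondecreasing in $s>0$. For $l\in\{1,\dots,q\}$, start from $0$ and take two steps. The first has gain $lc$ and increment $1$, and the second has gain $(q+1-l)c$ and increment $-1$. Call the final point $t_l$. We claim that

$$\frac1q\sum_{l=1}^q w(t_l,r)\le\frac2q. \tag{4}$$

Put $a_+:=\varphi(1)-\varphi(0)$ and $a_-:=\varphi(0)-\varphi(-1)$. If $a_+-a_-<1/q$, then

$$w(t_l,r)\le w(t_l,1)\le a_+-a_-+4|t_l|\le\frac1q+4(q+1)c\le\frac2q .$$

Suppose instead that $a_+-a_-\ge1/q$. The first reading is $a_+$ and the second is within $2qc$ of $a_-$. Hence

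$$\big|t_l+c\,(la_++(q+1-l)a_-)\big|\le2q^2c^2=\frac{c}{4q},$$

and so $t_l-t_{l+1}\ge c/(2q)=2r$. The intervals $[t_l-r,t_l+r]$ thus have disjoint interiors. Since slopes of $\varphi$ are monotone and lie in $[-1,1]$, we get $\sum_lw(t_l,r)\le2$. This proves (4).

Now put

$$\rho_i:=\frac\eta4\Big(\frac r{2q}\Big)^{i-1}\quad(1\le i\le n),\qquad\lambda:=\rho_n .$$

A member of $\mathcal T$ is specified by $(l_1,\dots,l_{n-1})\in\{1,\dots,q\}^{n-1}$. For $i=1,\dots,n-1$ in order, it takes the two steps above along $e_i$, with index $l_i$ and scaled by $\rho_i$. The $i$th pair has size and total gain at most $\rho_i$, and $\sum_i\rho_i\le\eta/2$.

Let $z_i$ be the point reached after the $i$th pair. Let $w_i$ be the forward slope minus the backward slope of $f$ at $z_i$ along $e_i$, with increment $r\rho_i$. Conditioning on $l_1,\dots,l_{i-1}$ and applying (4) gives $\mathbb Ew_i\le2/q$.

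Every $\xi\in z+\lambda\mathcal B$ is within $\sum_{j>i}\rho_j\le r\rho_i/q$ of $z_i$. The $i$th component of a subgradient at $\xi$ lies between the backward and forward slopes at $\xi$ with increment $r\rho_i$. These differ from the slopes at $z_i$ by at most $2/q$. Thus, for $i<n$, the $i$th components of all subgradients on $z+\lambda\mathcal B$ lie in one interval of length $w_i+4/q$.

By the mean value theorem [4, Theorem 2.3.7], each $\Delta_i(z)$ is the $i$th component of a subgradient at some point of $z+\lambda\mathcal B$. Let $p$ be the subgradient obtained for $i=n$. Then $\Delta_n(z)=p_n$, and $|\Delta_i(z)-p_i|\le w_i+4/q$ for $i<n$. Therefore $|g(x)-\mathbb Ep|\le6n/q\le\eta$.

Finally, $z+\lambda\mathcal B\subseteq x+(\eta/2)\mathcal B$, so (2) gives $p\in\partial_\eta f(x)$. By convexity $\mathbb Ep\in\partial_\eta f(x)$. ■

### 4.2 A random trial

Fix an integer $N\ge1$, put $\eta:=1/(3N)$, and take $\lambda$ and $\mathcal T$ from Lemma 3. A **seed** is a list $\omega=((T_1,i_1),\dots,(T_N,i_N))$ with $T_t\in\mathcal T$ and $1\le i_t\le n-1$. The **trial** $S_\omega$ has $N$ rounds. Round $t$ consists of

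1. the schedule $T_t$,
2. the zero-gain step $(e_n,0,\lambda)$, called a **measurement**,
3. the step $(e_{i_t},1,\lambda)$.

**Lemma 4** *Let $h\in\mathcal L_n$ satisfy $h(0)=0$ and $h\ge-\eta$ on $H$. Run every trial on $h$ from $0$, and let $\bar G$ be the mean of all measurement readings over all seeds. Then*

$$\operatorname{dist}(\bar Ge_n,\partial_{5N}h(0))\le\frac{5n}{\sqrt N}.$$

**Proof.** Choose the seed uniformly, and let $y_t$ be the point after $t$ rounds. Then $y_t\in H$, $|y_{t+1}-y_t|\le2$ and $|y_t|\le2N$. Let $P$ be the orthogonal projection onto $H$, and let $g$ be as in Lemma 3 for $h$. Since $i_{t+1}$ is independent of $T_{t+1}$ and of the past,

$$\mathbb E[y_{t+1}-y_t\mid y_t]=-\frac{Pg(y_t)}{n-1}+d_t,\qquad|d_t|\le\eta. \tag{5}$$

Take $p\in\partial_\eta h(y_t)$ within $\eta$ of $g(y_t)$. The inequality $h(0)\ge h(y_t)-\langle p,y_t\rangle-\eta$ gives $-\langle p,y_t\rangle\le2\eta$. The inner product of (5) with $y_t$ is therefore at most $2\eta+4N\eta\le2$. It follows that $\mathbb E|y_{t+1}|^2\le\mathbb E|y_t|^2+8$, and so $|\mathbb Ey_N|\le\sqrt{8N}$.

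Put $\bar g:=N^{-1}\sum_{t=0}^{N-1}\mathbb Eg(y_t)$. Its last component is $\bar G$. Taking expectations in (5) and summing gives

$$|P\bar g|\le(n-1)\big(\sqrt{8/N}+\eta\big)\le\frac{4n}{\sqrt N}.$$

By (2), each $g(y_t)$ is within $\eta$ of the convex set $\partial_{5N}h(0)$. The same is then true of $\bar g$, and the result follows. ■

### 4.3 Removing the randomness

The iteration has no means of returning to its starting point in order to try another seed. We show that a change of scale serves the same purpose.

**Proposition 1** *For each $n\ge1$ and $\alpha\in(0,1)$ there are $\beta,\mu\in(0,\alpha]$ and a coordinate schedule $U$, of size and total gain at most $\alpha$, with the following property. Let $f\in\mathcal L_n$ and suppose $f(x)\le\inf_{x+H}f+\beta$. Then running $U$ from $x$ changes the last coordinate by $-\mu G$, where $|G|\le1$ and*

$$\operatorname{dist}(Ge_n,\partial_\alpha f(x))\le\alpha. \tag{6}$$

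**Proof.** For $n=1$, take $\beta=\mu=\alpha$ and the single step $(e_1,\alpha,\alpha/2)$. The mean value theorem and (2) give (6).

For $n\ge2$, choose constants in the following order. Take $N\ge(20n/\alpha)^2$, and let $W$ be the number of seeds. Take $\delta\le1$ and $\rho$ so that Lemma 1 holds with $\gamma=\alpha/4$ for all $W$ trials. Take an integer $J\ge8\,b(n,\delta,\rho)/\alpha$. Finally put

$$K:=1+\frac{3N}\delta,\qquad r_a:=\frac{\alpha}{6N}K^{a-JW}\quad(1\le a\le JW),$$

$$\sigma:=\delta r_1,\qquad\beta:=\eta r_1,\qquad\mu:=JWN\sigma .$$

Split the indices $a$ into $J$ consecutive groups of length $W$. Assign seeds $\omega(a)$ so that each group contains every seed once. The schedule $U$ runs $r_aS_{\omega(a)}$ for $a=1,\dots,JW$, except that every measurement is given the same gain $\sigma$.

The $a$th trial has total gain at most $2Nr_a+N\sigma\le3Nr_a$. Since $K\ge2$, the total gain of $U$ is at most $\alpha$. The same bound holds for its size, for $\mu$ and for $\beta$. Only measurements change the last coordinate, so that coordinate changes by $-\mu G$, where $G$ is the mean of all measurement readings.

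The $a$th trial starts at a point whose distance from $x$ is at most

$$3N\sum_{a'<a}r_{a'}\le\frac{3Nr_a}{K-1}=\delta r_a .$$

After rescaling, it is therefore a run of $S_{\omega(a)}$ on $f_{x,r_a}$ from a point of $\delta\mathcal B$. Each measurement adds a disturbance of norm at most $\sigma/r_a\le\delta$.

Call a group *good* if (3) holds on the interval between its smallest and largest scales. By Lemma 2, the fraction of groups that are not good is at most $\alpha/8$.

Consider a good group. Let $r'$ be its largest scale and put $h:=f_{x,r'}$. Then $h(0)=0$ and $h\ge-\beta/r'\ge-\eta$ on $H$. By Lemma 1, every reading in the group is within $\alpha/4$ of the corresponding reading of the same trial run on $h$ from $0$. Also

$$\partial_{5N}h(0)=\partial_{5Nr'}f(x)\subseteq\partial_\alpha f(x).$$

Lemma 4 now shows that the mean measurement reading $G'$ of the group satisfies $\operatorname{dist}(G'e_n,\partial_\alpha f(x))\le\alpha/2$.

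For any other group this distance is at most $2$. Distance to a convex set is a convex function, so averaging over the groups gives (6). ■

## 5 Optimization by PE finite differences

### 5.1 A finite schedule

For $f\in\mathcal L_n$ put

$$D(f,x):=\operatorname{diam}\{y:\ f(y)\le f(x)+1\}.$$

By convexity, for $t\ge1$ the set $\{f\le f(x)+t\}$ has diameter at most $tD(f,x)$. In particular,

$$f(x')\le f(x)+1\quad\Longrightarrow\quad D(f,x')\le2D(f,x). \tag{7}$$

**Theorem 1** *For each $n\ge1$, $R\ge1$ and $\varepsilon\in(0,1)$ there is a coordinate schedule of size at most $\varepsilon$ with the following property. Whenever $f\in\mathcal L_n$ and $D(f,x_0)\le R$,*

1. *every iterate satisfies $f(x_k)\le f(x_0)+\varepsilon$,*
2. *the value at the final iterate is at most $\min f+\varepsilon$.*

**Proof.** We use induction on $n$. Put $\alpha:=\varepsilon/(16R)$ and take $\beta,\mu,U$ from Proposition 1. Let $A$ be the schedule given by the theorem in dimension $n-1$ with parameters $2R$ and $\beta$, acting on the first $n-1$ coordinates. For $n=1$, let $A$ be empty. Our schedule is $A$ followed by $m$ repetitions of "$U$, then $A$", where $m>8R^2/(\mu\varepsilon)$.

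Let $x^*$ be a minimizer, with value $f^*$ and last coordinate $s^*$. The function

$$F(s):=\min_{y\in H}f(y+se_n)$$

is convex and $1$-Lipschitz, with minimum $F(s^*)=f^*$. Let $x^0,\dots,x^m$ be the points at which the runs of $A$ end, and let $s_j$ be their last coordinates. We show by induction on $j$ that

$$f(x^j)\le F(s_j)+\beta,\qquad F(s_j)\le f(x_0)+\varepsilon/2. \tag{8}$$

For $j=0$ this follows from the properties of $A$. During that first run $f\le f(x_0)+\beta$.

Assume (8) holds for $j$. Proposition 1 applies at $x^j$, so $s_{j+1}=s_j-\mu G_j$ with $G_j$ satisfying (6). Since $|x^j-x^*|\le R$,

$$G_j(s_j-s^*)\ge f(x^j)-f^*-\alpha-\alpha R\ge F(s_j)-f^*-\varepsilon/8. \tag{9}$$

There are two cases.

(a) Suppose $F(s_j)>f^*+\varepsilon/4$. By (9), $G_j$ has the sign of $s_j-s^*$ and $|G_j|\ge\varepsilon/(8R)$. Also $|s_j-s^*|>\varepsilon/4\ge\mu$. Thus $s_{j+1}$ lies between $s_j$ and $s^*$, and it is closer to $s^*$ by at least $\mu\varepsilon/(8R)$. By convexity $F(s_{j+1})\le F(s_j)$.

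(b) Suppose $F(s_j)\le f^*+\varepsilon/4$. Then $F(s_{j+1})\le f^*+\varepsilon/4+\mu\le f^*+\varepsilon/2$.

In both cases the second inequality in (8) holds for $j+1$. During $U$ we have $f\le f(x_0)+\varepsilon/2+\beta+\alpha$. By (7), the restriction of $f$ to the new slice satisfies the hypothesis of $A$. This gives the first inequality in (8) for $j+1$. It also gives, during $A$,

$$f\le f(x_0)+\varepsilon/2+2\beta+\alpha\le f(x_0)+\varepsilon .$$

This proves (8) and item 1.

By the choice of $m$, case (a) cannot occur $m$ times in succession. After the first occurrence of (b), both cases preserve the bound $F\le f^*+\varepsilon/2$. Hence $f(x^m)\le f^*+\varepsilon/2+\beta$, which proves item 2. ■

Periodic repetition gives a semiglobal practical conclusion of the kind obtained in [16] under GPE.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded sublevel sets, let $\mathcal C$ be nonempty and compact, and let $\varepsilon\in(0,1)$. Put $\mathcal K:=\{f\le\max_{\mathcal C}f+2\}$. There is a coordinate schedule of size at most $\varepsilon$ whose periodic repetition, from any $x_0\in\mathcal C$, satisfies $f(x_k)\le\min f+\varepsilon$ at all times after the first period. It depends only on $n$, $\varepsilon$, and upper bounds for $\operatorname{diam}\mathcal K$ and for the Lipschitz constant of $f$ on $\mathcal K+\mathcal B$.*

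**Proof.** Let $R,L\ge1$ be these two bounds, and put

$$\tilde f(x):=\min_{y\in\mathcal K+\mathcal B}\{f(y)+L|x-y|\}.$$

This function is convex, is $L$-Lipschitz, and equals $f$ on $\mathcal K+\mathcal B$. By convexity $\{\tilde f\le\max_{\mathcal C}f+2\}=\mathcal K$. Hence $D(\tilde f/L,x)\le LR$ whenever $\tilde f(x)\le\max_{\mathcal C}f+1$.

Take the schedule of Theorem 1 for $LR$ and $\varepsilon/(2L)$, and divide its gains by $L$. The theorem applies to $\tilde f/L$ in every period and gives the stated bound for $\tilde f$. All iterates stay in $\mathcal K$ and all evaluations occur in $\mathcal K+\mathcal B$, so the run on $f$ is identical. ■

For example, the corollary covers $\max\{|x_1|,|x_2|\}$ with coordinate probing, which is the example used in [16] to show that PE does not imply GPE.

### 5.2 An algorithm that needs no information about the function

**Assumption 1** *The sequence $v_k$ is bounded and its accumulation points span $\mathbb R^n$.*

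Every PE sequence satisfies this assumption. After a linear change of variables we may suppose that $e_1,\dots,e_n$ are accumulation points.

**Scheduled finite difference algorithm:** Run (1) with $\lambda_k'=0$ in stages $j=2,3,\dots$. At the start of stage $j$, let $\Gamma_j$ be the sum of $\tau_k|v_k|^2$ over all earlier stages. Let $S_j$ be the schedule of Theorem 1 for

$$R_j:=j(j+\Gamma_j),\qquad\varepsilon_j:=j^{-2}.$$

Let $\delta_j\le j^{-2}$ be given by Lemma 1 for $S_j$ and $\gamma=j^{-2}$.

For each step $(e_i,\tau,\lambda)$ of $S_j$ in turn, wait for the next index $k$ with $|v_k-e_i|\le\delta_j$, and use $\tau_k=\tau/j$ and $\lambda_k=\lambda$ there. At the indices spent waiting, use $\lambda_k=1/j$ and gains in $(0,1/j]$ so small that their sum of $\tau_k|v_k|^2$ over the stage is at most $\delta_j/j$.

**Theorem 2** *Let Assumption 1 hold. The sequences $\tau_k>0$ and $\lambda_k\ne0$ just defined depend only on the probing sequence and tend to zero. For every globally Lipschitz convex function $f$ with bounded sublevel sets, and every $x_0$, the iterates satisfy*

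$$f(x_k)\to\min f,\qquad\operatorname{dist}(x_k,\operatorname{argmin}f)\to0 .$$

**Proof.** Each stage is finite, and its gains and increments are at most $1/j$ in absolute value. This proves the first assertion.

Let $L$ be a Lipschitz constant of $f$, and let $y_j$ be the iterate at the start of stage $j$. A step moves the iterate by at most $L\tau_k|v_k|^2$, so $f(y_j)\le f(x_0)+L^2\Gamma_j$. A convex function with bounded sublevel sets satisfies $f(y)\ge c|y|-C$ for some $c,C>0$. Consequently

$$D(f/j,y_j)=\operatorname{diam}\{f\le f(y_j)+j\}\le C'(j+\Gamma_j),$$

with $C'$ independent of $j$. For all large $j$, therefore, $f/j\in\mathcal L_n$ and $D(f/j,y_j)\le R_j$.

For such $j$, the stage is a perturbed run of $S_j$ on $f/j$ in the sense of Lemma 1, with the waiting steps as disturbances. Each iterate is within $2j^{-2}$ of the corresponding iterate of the unperturbed run. Theorem 1 gives

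$$f(y_{j+1})\le\min f+3/j,\qquad f(x_k)\le f(y_j)+3/j\ \text{ throughout stage }j .$$

Thus $f(x_k)\to\min f$. Convergence to the set of minimizers follows from compactness of the sublevel sets. ■

## 6 On the necessity of the assumptions

If $v_k$ takes finitely many values, Assumption 1 is necessary as well as sufficient for the existence of such gains and increments. Indeed, if it fails, there is a unit vector $u$ such that only finitely many steps can change $\langle u,x_k\rangle$. The iteration started at $0$ then fails on $f(x)=c|x-u|$ for small $c>0$.

We now consider the other two restrictions in Theorem 2, one-sided differences and convexity.

### 6.1 Central differences and the planar conjecture

With $\lambda_k'=-\lambda_k$ and $v_k$ independent and uniform on $\{\pm1\}^n$, iteration (1) is SPSA without measurement noise. The geometric basis of the next result is due to Khan and Yuan [7]. They showed that centered directional derivatives along the coordinates form a subgradient in the plane, and that this fails in higher dimensions.

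**Theorem 3** *Consider (1) with $\lambda_k'=-\lambda_k$.*

1. *Let $n=2$ and let $v_k$ be independent and uniform on $\{\pm1\}^2$. There are deterministic positive sequences $\tau_k,\lambda_k\to0$ such that, with probability one, $f(x_k)\to\min f$ for all globally Lipschitz convex $f$ with bounded sublevel sets and all $x_0$.*
2. *Let $n\ge3$ and let $V\subset\mathbb R^n\setminus\{0\}$ be finite. There is a globally Lipschitz convex $f$ with bounded sublevel sets such that $0$ is not a minimizer, yet $x_k\equiv0$ solves (1) for all gains, all increments and all choices of $v_k\in V$.*

**Proof.** *Item 1.* A central step is unchanged when $v$ is replaced by $-v$. After a change of variables we may therefore take $v_k$ uniform on $\{e_1,e_2\}$.

Fix an integer $q\ge1$, and put $\alpha:=1/q$ and $r_j:=(\alpha/2)^j$. For $f\in\mathcal L_2$ and a unit vector $v$, put $d_j(v):=f_{x,r_j}(v)$. By [5, Theorem XI.2.1.1], the support function of $\partial_{\alpha r_j}f(x)$ is

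$$\sigma_j(v)=\inf_{t>0}\frac{f(x+tv)-f(x)+\alpha r_j}{t}.$$

Taking $t=r_j$ gives $\sigma_j\le d_j+\alpha$. The quotient is at least $d_{j+1}$ for $t\ge r_{j+1}$, and at least $1$ for $t<r_{j+1}$. Hence $\sigma_j\ge d_{j+1}$, and telescoping gives

$$\frac1q\sum_{j=1}^q|\sigma_j(v)-d_j(v)|\le\alpha+\frac1q\sum_{j=1}^q\big(d_j(v)-d_{j+1}(v)\big)\le3\alpha .$$

A compact convex set in the plane contains the center of its bounding box [7]. Otherwise a closed half-plane through that center would miss the set while containing a whole side of the box. Apply this to the sets $\partial_{\alpha r_j}f(x)\subseteq\partial_\alpha f(x)$. It follows that the vector of central difference quotients at $x$, averaged over the increments $r_1,\dots,r_q$, is within $3\sqrt2\,\alpha$ of $\partial_\alpha f(x)$.

Put $\mu:=\alpha r_q$. A *block* uses each of $r_1,\dots,r_q$ for $M$ consecutive steps, all with gain $2\mu/(qM)$. Run blocks $b=1,2,\dots$, with $q_b\to\infty$ so slowly that $\sum_b\mu_b=\infty$.

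Choose $M_b$ so that, with probability at least $1-2^{-b}$, both directions have frequency within $\alpha_b$ of $1/2$ at every increment of block $b$. By the Borel–Cantelli lemma this holds almost surely for all large $b$. This event involves neither $f$ nor $x_0$.

Now let $f$ be $L$-Lipschitz. Within a block the iterate moves by at most $2L\mu$, which changes each central quotient by at most $2L^2\alpha$. The starting points $y_b$ of the blocks therefore satisfy

$$y_{b+1}=y_b-\mu_b(p_b+\xi_b),\qquad p_b\in\partial_{L\alpha_b}f(y_b),\quad\xi_b\to0 .$$

Let $D_b:=\operatorname{dist}(y_b,\operatorname{argmin}f)$ and fix $\rho>0$. By convexity and compactness, there is $c>0$ such that $f(y_b)-\min f\ge cD_b$ whenever $D_b\ge\rho$. In that case, for large $b$,

$$D_{b+1}^2\le D_b^2-2\mu_b\big(cD_b-L\alpha_b-|\xi_b|D_b\big)+\mu_b^2(L+1)^2\le D_b^2-c\rho\mu_b .$$

If instead $D_b<\rho$, then $D_{b+1}\le2\rho$ for large $b$. Since $\sum_b\mu_b=\infty$, we get $\limsup D_b\le2\rho$. As $\rho$ is arbitrary and the motion within blocks tends to zero, item 1 follows.

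*Item 2.* Choose a unit vector $u$ outside every subspace spanned by at most two members of $V$, and let $P$ be the orthogonal projection onto $u^\perp$. Nonparallel members of $V$ have nonzero, nonparallel projections. Hence there is an odd, positively homogeneous function $\psi$ on $u^\perp$, smooth away from $0$, such that $\psi(Pv)=-\langle u,v\rangle$ for all $v\in V$.

At a unit vector $y$, the Hessian of $\psi$ is uniformly bounded and annihilates $y$. The Hessian of $M|y|$ is $M$ times the projection onto $y^\perp$. For large $M$, therefore, $\psi+M|\cdot|$ is convex on lines missing the origin, and hence everywhere by continuity. Put

$$f(x):=\max\{\langle u,x\rangle+\psi(Px)+M|Px|,\ |x|-1\}.$$

Then $f(\lambda v)=f(-\lambda v)$ for all $\lambda$ and all $v\in V$, while $f(-u/2)=-1/2<0=f(0)$. ■

Convergence in item 1 depends on varying the increment. For $f(x)=|x_1+2x_2|+(x_1+x_2)/2$, both coordinate central differences with increment $\lambda$ vanish on the line $x_1+2x_2=-\lambda/2$, although $f$ has no stationary point. Taking the maximum with $|x|-T$, for large $T$, makes the sublevel sets bounded and preserves such an equilibrium.

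### 6.2 Regular functions

The hypothesis on $V$ below holds for any basis. It also holds for $\{\pm1\}^n$: if $v,v'$ are nonparallel sign vectors, then $av+bv'$ has entries of both moduli $|a+b|$ and $|a-b|$, so it is a sign vector only if $ab=0$.

**Theorem 4** *Let $n\ge4$, and let $V\subset\mathbb R^n\setminus\{0\}$ be a finite set in which any three pairwise nonparallel vectors are linearly independent. Fix any $v_k\in V$, bounded gains $\tau_k$, and increments $\lambda_k,\lambda_k'\to0$. There is a globally Lipschitz regular function with bounded sublevel sets, all of whose stationary points are global minimizers, for which some solution of (1) converges to a nonstationary point.*

**Proof.** If $\sum_k\tau_k<\infty$, use $c|x-e_1|$ with $c$ small and $x_0=0$.

Otherwise, note that a multiple of a probing vector can be absorbed into its gain and increments. We may thus assume that $V=\{w_0,\dots,w_m\}$ consists of pairwise nonparallel vectors and that $w_0$ receives infinite total gain. We will make the iterate crawl along $w_0$ while every other difference vanishes.

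*Coordinates.* Choose $u$ outside all subspaces $\operatorname{span}\{w_0,w_i,w_j\}$. Use linear coordinates $x=(s,y,t)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ in which $w_0=(1,0,0)$ and $u=(0,0,1)$. For $i\ge1$ write $w_i=(a_i,y_i,b_i)$. By the hypothesis on $V$ and the choice of $u$, the $y_i$ are nonzero and pairwise nonparallel.

Choose odd, positively homogeneous functions $a(y)$ and $b(y)$, smooth away from $0$, with $a(y_i)=a_i$ and $b(y_i)=b_i$. Let $M\ge1$ be at least the sum of their Lipschitz constants. By rescaling first the vectors and then the space, we may assume that

$$|w_i|\le\tfrac14\ \ (i\ge1),\qquad\tau_k\le1,\qquad\Lambda_k:=\max\{|\lambda_k|,|\lambda_k'|\}\le\tfrac14 .$$

*A slow trajectory.* Choose $0=K_0\le K_1\le\cdots$ such that $\Lambda_k\le4^{-j-1}$ for $k\ge K_j$. Let $\varphi$ be a $C^1$ function with $\varphi(0)=0$ whose derivative is positive on $(0,2)$, is zero elsewhere, and satisfies

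$$\varphi'\le\frac{2^{-j-4}}{1+K_{j+1}}\quad\text{on }(0,2^{1-j}]\qquad\forall j\ge0. \tag{10}$$

Put $f_0(s,y,t):=\varphi(s-a(y))+t-b(y)$. Then $f_0(sw_0+\lambda w_i)=\varphi(s)$ for all $\lambda$ and all $i\ge1$. So the iterates for $f_0$ from $x_0=w_0$ have the form $s_kw_0$, with $s_k$ nonincreasing.

We claim that $s_k$ can enter $I_j:=(2^{-j-1},2^{-j}]$ only at an index $k\ge K_j$ and at a point at least $\frac782^{-j}$. This holds for $j=0$. If it holds for $j$, then (10) bounds the length of each step taken from $I_j$. Leaving $I_j$ therefore takes more than $K_{j+1}$ steps, and the exit point is at least $\frac782^{-j-1}$. This proves the claim.

In particular $s_k>0$ and $\Lambda_k\le s_k^2$. Also $s_k\to0$, because $\varphi'>0$ on $(0,1]$ and $w_0$ has infinite total gain.

*Making the function regular.* Let $Q$ be the set of $(s,y)$-coordinates of the evaluation points with $y\ne0$. These satisfy $0<s\le5/4$ and $|y|\le s^2$, and they can accumulate only at the origin.

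Take smooth functions $\theta_j(s)\ge0$, $j\ge0$, supported in $[2^{-j-1},2^{1-j}]$, with $|\theta_j'|\le C2^j$ and $\sum_j\theta_j\le1$, where equality holds on $(0,5/4]$. Only finitely many points of $Q$ have $s\in\operatorname{supp}\theta_j$. Choose a smooth $\kappa_j:[0,\infty)\to[0,1]$ that equals $1$ at their values of $|y|$, vanishes near $0$ and beyond $(j+2)4^{1-j}$, and satisfies

$$r|\kappa_j'(r)|\le\frac2{\log(j+2)}.$$

Such a function is obtained by interpolating in $\log r$.

Put $\chi(s,y):=\sum_j\theta_j(s)\kappa_j(|y|)$. This function is smooth away from the origin and equals $1$ on $Q$. It vanishes near each point $(s,0)$ with $s\ne0$. As $(s,y)\to0$, we have $|y||\nabla\chi|\to0$, and $|y|=o(s)$ on the support of $\chi$. Define

$$f_1:=\varphi(s)+t+M|y|,\qquad f_2:=\chi f_0+(1-\chi)f_1 .$$

Since $f_0=f_1$ when $y=0$, the functions $f_2$ and $f_0$ agree at every evaluation point. They therefore generate the same iterates. The bound $|f_0-f_1|\le2M|y|$ shows that $f_2$ is Lipschitz.

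The function $f_2$ is $C^1$ where $y\ne0$. Near points with $y=0$ and $s\ne0$, it equals the regular function $f_1$. At a point $(0,0,t_0)$, its directional derivative in the direction $(s,y,t)$ is $t+M|y|$, because $\varphi(s)$ and $\chi\cdot(f_0-f_1)$ are both $o(|s|)$. Where $y\neq0$,

$$\nabla f_2=\chi\nabla f_0+(1-\chi)\nabla f_1+(f_0-f_1)\nabla\chi .$$

All limits of these gradients at $(0,0,t_0)$ lie in the convex set $\{0\}\times M\mathcal B\times\{1\}$. By the gradient formula [4, Theorem 2.5.1], so does the generalized gradient. The support function of that set is $t+M|y|$, and the directional derivative never exceeds the support function of the generalized gradient. Hence $f_2$ is regular at these points too.

*Bounding the sublevel sets.* The function $\pi:=f_2-t-M|y|$ is bounded and independent of $t$. Take a smooth, compactly supported $\zeta:\mathbb R^n\to[0,1]$ that equals $1$ on a ball containing all evaluation points and satisfies $|\pi||\nabla\zeta|\le1/2$. Put

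$$f:=\max\{t+M|y|,\ |x|-T\}+\zeta\pi .$$

For large $T$, we have $f=(1-\zeta)(t+M|y|)+\zeta f_2$ near $\operatorname{supp}\zeta$. There $f$ is regular, being a combination of regular functions with smooth nonnegative weights. It also has $\partial f/\partial t\ge1/2$ there, so it has no stationary point in $\operatorname{supp}\zeta$.

Elsewhere $f$ coincides locally with the convex function given by the maximum. The minimum of that function is at most $-T/2$, which for large $T$ is below all values of $f$ on $\operatorname{supp}\zeta$. Thus every stationary point of $f$ is a global minimizer. The iterates are unchanged, and they converge to the nonstationary point $0$. ■

## 7 Conclusion

For Lipschitz convex functions with bounded sublevel sets, the finite difference iteration does not need generalized persistency of excitation. Standard PE is enough once the gains and one-sided increments are scheduled, because the iterate's own motion then selects a suitable subgradient. With finitely many directions, central differences cannot do this beyond the plane. For coordinate or $\pm1$ probing in dimension four or more, no schedule with bounded gains and vanishing increments can do it for all regular functions.

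We have not determined how short a schedule in Theorem 1 can be, or whether Theorem 2 extends to weakly convex functions. It also remains open whether the class of regular functions requires the full GPE condition for arbitrary probing sets.
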